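# Sharp rates of saturation in a singular stochastic game between two power producers with price impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a game, recently studied by Pagliarani, Pesce and Vargiolu, in which two producers irreversibly install capacity under a common cap and thereby depress a mean-reverting price $X$. Their equilibria, which are conditional on the solvability of an HJB system, fill the cap continuously through Lipschitz triggers. We determine how gradually the cap can be filled when the price starts below the break-even level $x^*$. In every Nash equilibrium that leaves each producer free to stop or to take all remaining capacity, the unused capacity is at least $(x^*-X_t)^{\gamma+o(1)}$ as the price first approaches $x^*$. The exponent $\gamma$ is explicit, and an integral test gives the exact correction. We then consider continuous trigger strategies that end in an equal split and replace each unit withheld by the rival with at most $K$ units. No such equilibrium exists if $K<1+2/\gamma$, while for $K>1+2/\gamma$ the exponent drops to an explicit value below $\gamma$. Finally, starting from equal capacities near the cap, we construct equilibria that attain all these exponents. In particular, an equilibrium with Lipschitz triggers exists from some unsaturated state with price below $x^*$ if and only if $\gamma>1$.

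## 1 Introduction

Investment in renewable generation is irreversible, suitable sites are limited, and new capacity lowers the price of electricity. Koch and Vargiolu [7] combined these features in a finite-fuel singular control problem for one producer. Awerkin and Vargiolu [1] formulated the corresponding game and solved it without price impact, where the cap is filled in one lump.

The two-player game with price impact was taken up by Pagliarani, Pesce and Vargiolu [9]. From any regular solution of a free-boundary HJB system with Lipschitz inverse boundaries, they construct a Nash equilibrium. Its installation process is continuous after time zero and is a Lipschitz function of the highest price seen so far. They leave the existence of such a solution open. This paper asks how much of that regularity an equilibrium can have, whatever the method used to construct it.

Earlier work suggests that the cap is the obstacle. Under perfect competition, Bartolini [3] showed that a ceiling on aggregate investment is reached through a sudden run. The underlying force is preemption, as in Fudenberg and Tirole [5]. Closed-loop equilibria in trigger strategies were studied, without a cap, by Back and Paulsen [2] and Steg [11]. In discrete time, Lockwood and Thomas [8] showed that irreversibility limits the speed at which cooperation can build up. We know of no result on the rate at which a shared stock of fuel can be exhausted in equilibrium.

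Let $x^*$ be the price at which a unit of capacity breaks even in a saturated market, let $R_t$ be the unused capacity, and suppose that the price starts below $x^*$. The answer depends on a single number $\gamma$, defined in (2.2), which increases from $0$ to $\infty$ with the price impact. Our results come in three steps.

**(i) A bound for general strategies** (Theorem 3.1). Suppose that each player can always stop installing, and can always take all that is left. Then the cap is reached exactly when the price first hits $x^*$, and just before that time
$$R_t\ge (x^*-X_t)^{\gamma+o(1)}.$$
No Markov property, symmetry or smoothness is assumed.

**(ii) A bound under limited retaliation** (Theorem 4.2). Consider continuous trigger strategies that end in an equal split, and suppose that a player answers each unit withheld by the rival with at most $K$ additional units. Equilibrium requires $K\ge1+2/\gamma$. For $K>1+2/\gamma$, the exponent $\gamma$ must be replaced by the smaller number
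$$\log\frac{K+1}{K-1}\Big/\log\frac{\gamma(K-1)}{\gamma(K-1)-2}.$$

**(iii) Matching examples** (Theorem 4.3). For all parameter values, each of these exponents, including $\gamma$, is attained by a symmetric equilibrium in continuous trigger strategies. The examples start from equal capacities close to the cap. They are Nash equilibria in the sense of [9], and we do not claim that they are subgame perfect.

Continuous installation is therefore possible for every positive price impact, whereas Lipschitz triggers require $\gamma>1$. In both cases the triggers must retaliate more than one for one. Those of [9] do not retaliate along the diagonal, and it follows that the hypotheses of their construction theorem are never met (Corollary 4.6).

Section 2 describes the game. Section 3 treats general strategies. Section 4 contains the bound for trigger strategies, the examples, and the consequences for regularity.

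## 2 The two-producer market

### 2.1 Problem formulation

Let $W$ be a Brownian motion on a filtered space satisfying the usual conditions. Fix $k,\sigma,\rho,\beta,\theta>0$, $c\ge0$ and $\mu\in\mathbb R$. A *control* is an adapted càdlàg process $Y=(Y^1,Y^2)$ with nondecreasing components, $Y_{0-}=y\in[0,\infty)^2$, and $S_t:=Y^1_t+Y^2_t\le\theta$. We write $R_t=\theta-S_t$. The price and the profits are
$$dX_t=k(\mu-\beta S_t-X_t)\,dt+\sigma\,dW_t,\qquad X_0=x,\tag{2.1}$$
$$\mathcal S_i(Y)=\mathbb E\Big[\int_0^\infty e^{-\rho t}X_tY^i_t\,dt-c\int_{[0,\infty)}e^{-\rho t}\,dY^i_t\Big].$$

Let $\mathcal L^s$ be the generator of (2.1) when $S\equiv s$, and set
$$\psi(z)=\int_0^\infty t^{\rho/k-1}\exp\Big(-\frac{t^2}2+\frac{\sqrt{2k}}{\sigma}(z-\mu)t\Big)dt .$$
This function is positive, smooth, increasing and log-convex, and $(\mathcal L^s-\rho)\psi(\cdot+\beta s)=0$. When $S\equiv s$, the expected discount factor for a passage from $z$ up to $z'$ is $\psi(z+\beta s)/\psi(z'+\beta s)$. Define
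$$x^*=c(\rho+k)-\frac k\rho(\mu-\beta\theta),\quad \kappa=\frac{\beta k}\rho,\quad \ell(z,r)=\frac{\psi'}{\psi}\big(z+\beta(\theta-r)\big),\quad \gamma=\kappa\theta\,\ell(x^*,0).\tag{2.2}$$

**Throughout the paper, $x<x^*$ and $r_0:=\theta-y_1-y_2>0$.** We put $M_t=\max_{u\le t}X_u$, $\tau_m=\inf\{t:X_t\ge m\}$ and $\tau^*=\tau_{x^*}$. These times are finite, because $X$ dominates the price obtained with $S\equiv\theta$. We also put $T_u=\inf\{t\ge0:R_t\le u\}$, so that $T_0$ is the saturation time.

We use the equilibrium notion of [9, Definitions 2.3–2.4]. A *strategy* of Player $j$ prescribes $Y^j_t$ as a Borel function of $(X_u,Y_{u-})_{u\le t}$. A pair of strategies is *admissible* if exactly one control, its *outcome*, follows both. For $\{i,j\}=\{1,2\}$, a *deviation* of Player $i$ is any control that follows the strategy of Player $j$. An admissible pair is a *Nash equilibrium* if no player gains from a deviation.

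**Definition 2.1 (Contestable equilibrium).** A Nash equilibrium with outcome $Y$ is *contestable* if each Player $i$ has the following deviations $\tilde Y$.

- *Quitting.* For every finite stopping time $T$, one with $\tilde Y=Y$ on $[0,T)$ and $\tilde Y^i\equiv Y^i_{T-}$ on $[T,\infty)$.
- *Seizing.* For every $t\ge0$, one with $\tilde Y=Y$ on $[0,t)$ and $\tilde Y^i_t=\theta-Y^j_t$.

This excludes equilibria such as the open-loop ones in [9, Remark 2.6], where one player's future plans make the rival's present installations inadmissible.

A different form of the payoff will be convenient. By (2.2),
$$(\mathcal L^s-\rho)(z-x^*)=-(\rho+k)(z-\rho c)+\beta k(\theta-s).$$
Integration by parts applied to $e^{-\rho t}Y^i_t(X_t-x^*)$ then gives $(\rho+k)(\mathcal S_i-cy_i)=y_i(x-x^*)+J_i$, where
$$J_i(Y)=\mathbb E\Big[\beta k\int_0^\infty e^{-\rho t}Y^i_tR_t\,dt-\int_{[0,\infty)}e^{-\rho t}(x^*-X_t)\,dY^i_t\Big].\tag{2.3}$$
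Player $i$ therefore maximizes the *surplus* $J_i$. Unused capacity yields a rent, and each new unit costs $x^*-X_t$.

### 2.2 Trigger strategies

**Definition 2.2 (Trigger strategy).** A *trigger* is a continuous function $\phi_j:\mathbb R\times[0,\theta]\to\mathbb R$, nondecreasing in the first variable and nonincreasing in the second, with $\phi_j(z,\xi)\le\theta-\xi$. The associated strategy is
$$Y^j_t=y_j\vee\sup_{0\le u\le t}\phi_j(X_u,Y^i_{u-}).\tag{2.4}$$
A *trigger equilibrium* is a Nash equilibrium made of two such strategies.

The strategies constructed in [9] have this form. Since we do not assume Lipschitz continuity, we need the following lemma. Its equation is a variant of Brownian motion with inert drift, treated for locally Lipschitz coefficients by White [12]. The use of a maximal function follows Crippa and De Lellis [4].

**Lemma 2.3.** *Let $a_1,a_2:[x,\infty)\to[0,\theta]$ be continuous and nondecreasing, with $r:=\theta-a_1-a_2\ge0$. Then (2.1) with $Y^i_t=a_i(M_t)$ has a pathwise unique strong solution. The surplus that Player $i$ earns after $\tau_m$, discounted to $\tau_m$, is*
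$$\int_m^\infty p(z)\Big[f\big(z,a_i(z),r(z)\big)\,dz-(x^*-z)\,da_i(z)\Big],\tag{2.5}$$
*where $f(z,\xi,r)=\kappa\xi r\,\ell(z,r)$ and $p(z)=\exp\big(-\int_m^z\ell(z',r(z'))\,dz'\big)$.*

*Proof. Step 1 (well-posedness).* By Girsanov's theorem a weak solution exists, and on bounded time intervals the law of any solution is equivalent to that of $x+\sigma W$. Let
$$N(m)=\sup_{m'\ne m}\frac{|r(m)-r(m')|}{|m-m'|}.$$
The Hardy–Littlewood inequality for the measure $-dr$ gives $|\{N>\lambda\}|\le C/\lambda$. Hence $\sqrt N$ is locally integrable.

The passage times of $x+\sigma W$ form a stable subordinator of index $1/2$. For that process, therefore,
$$\mathbb E\exp\Big(-\lambda\int_0^{\tau_m}N(M_t)\,dt\Big)=\exp\Big(-\frac1\sigma\int_x^m\sqrt{2\lambda N(z)}\,dz\Big)\longrightarrow1\qquad(\lambda\downarrow0).$$
It follows that $N(M_t)$ is a.s. locally integrable in time along any solution. For two solutions with the same noise, $\delta_t=\sup_{u\le t}|X_u-X'_u|$ satisfies
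$$\delta_t\le k\int_0^t\big(1+\beta N(M_u)\big)\delta_u\,du.$$
Gronwall's lemma gives pathwise uniqueness, and the Yamada–Watanabe theorem [6, §5.3] gives strong existence.

*Step 2 (the surplus).* Between $\tau_z$ and $\tau_{z'}$, the price lies between those obtained by freezing $R$ at $r(z)$ and at $r(z')$. The conditional expected discount factor for this passage thus lies between $\exp(-\int_z^{z'}\ell(\cdot,r(z')))$ and $\exp(-\int_z^{z'}\ell(\cdot,r(z)))$. Refining a partition of $[m,z]$ gives
$$\mathbb E[e^{-\rho(\tau_z-\tau_m)}\mid\mathcal F_{\tau_m}]=p(z).$$
After $\tau_m$, the expected image of $\rho e^{-\rho(t-\tau_m)}dt$ under $M$ is therefore $-dp=\ell p\,dz$. The installation $da_i(z)$ takes place at time $\tau_z$ and price $z$. Substitution in (2.3) yields (2.5). ∎

**Lemma 2.4.** *Every trigger equilibrium is contestable. Its outcome is $Y^i_t=a_i(M_t)$ for deterministic, continuous, nondecreasing functions $a_1,a_2$.*

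*Proof.* The function under the supremum in (2.4) is left-continuous and has no upward jumps. Hence $Y^j$ is continuous on $[0,\infty)$. By the monotonicity of $\phi_j$, it is also constant wherever $M$ is constant. Along any fixed path we thus have $Y=a(M)$, where $a$ is continuous and
$$a_j(m)=y_j\vee\phi_j(x,y_i)\vee\max_{x\le z\le m}\phi_j(z,a_i(z)).$$
Fix one such $a$. The control that Lemma 2.3 associates with it follows both strategies, so it is the outcome.

Seizing is possible because $\phi_j(z,\theta-Y^j_t)\le Y^j_t$. If Player $i$ quits at $T$, then (2.4) becomes
$$\tilde Y^j_t=Y^j_T\vee\phi_j\Big(\max_{T\le u\le t}\tilde X_u,\;Y^i_{T-}\Big).$$
This respects the cap. The resulting equation is solved by Lemma 2.3, applied conditionally on $\mathcal F_T$. ∎

## 3 General strategies

For $z\le x^*$ define
$$h(z)=\kappa\theta\Big(1-\frac{\psi(z+\beta\theta)}{\psi(x^*+\beta\theta)}\Big).$$
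This function is bounded, decreasing and concave, with $h(x^*)=0$ and $h'(x^*)=-\gamma$. In particular, $0<h(z)\le\gamma(x^*-z)$ for $z<x^*$.

**Theorem 3.1 (Universal lower bound).** *In every contestable equilibrium the following hold.*

*(i) $T_0=\tau^*$ almost surely.*

*(ii) There is a constant $C_\gamma$, depending only on $\gamma$, such that*
$$\mathbb E\big[e^{-\rho T_u}h(X_{T_u})\big]\le C_\gamma\,h(x)\,(u/r_0)^{1/\gamma},\qquad0\le u\le r_0.$$

*(iii) If $\zeta:(0,\theta]\to(0,\infty)$ is nonincreasing and $\int_0^\theta\frac{du}{u\,\zeta(u)}<\infty$, then almost surely*
$$\lim_{t\uparrow\tau^*}\frac{x^*-X_t}{R_t^{1/\gamma}\,\zeta(R_t)}=0.\tag{3.1}$$

Taking $\zeta(u)=u^{-\varepsilon}$ gives the bound announced in the introduction. The proof starts from a preemption argument in the spirit of [3, 5].

**Lemma 3.2.** *In every contestable equilibrium, $T_0\le\tau^*$ almost surely.*

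*Proof.* Let $U_t$ be the joint surplus after time $t$:
$$U_t=\mathbb E\Big[\beta k\int_t^\infty e^{-\rho(u-t)}S_uR_u\,du+\int_{(t,\infty)}e^{-\rho(u-t)}(X_u-x^*)\,dS_u\,\Big|\,\mathcal F_t\Big].$$
Either player can seize on any event of $\mathcal F_t$ and obtain $(X_t-x^*)R_t$ there. Adding the two equilibrium inequalities gives
$$2(X_t-x^*)R_t\le U_t\quad\text{a.s.}\tag{3.2}$$

The explicit solution of (2.1) shows that
$$\mathbb E\Big[\sup_{u\ge t}e^{-\rho(u-t)}(X_u-x^*)^+\,\Big|\,\mathcal F_t\Big]\le(X_t-x^*)^++C$$
with $C$ deterministic. Hence $U_t\le R_t\big(\kappa\theta+(X_t-x^*)^++C\big)$. By (3.2), the number
$$b=\sup_{t\ge0}\ \operatorname{ess\,sup}\ (X_t-x^*)^+\mathbf 1_{\{R_t>0\}}$$
is finite. By path continuity, $X\le x^*+b$ on $[0,T_0]$.

Saturation therefore occurs no later than the first passage above $x^*+b$. Comparing with the price for $S\equiv\theta$, we obtain from (3.2), on $\{R_t>0\}$,
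$$2(X_t-x^*)\le b+\kappa\theta\Big(1-\frac{\psi(X_t+\beta\theta)}{\psi(x^*+b+\beta\theta)}\Big).$$
If $b>0$, letting $X_t-x^*$ approach $b$ gives the contradiction $2b\le b$. Thus $b=0$. Since $X$ exceeds $x^*$ immediately after $\tau^*$, the claim follows. ∎

*Proof of Theorem 3.1. Step 1 (a supermartingale).* For $s\le\theta$,
$$(\mathcal L^s-\rho)h=-\beta k\theta+\beta k(\theta-s)h'\le-\beta k\theta .$$
Hence $e^{-\rho t}h(X_t)$, stopped at $\tau^*$, is a bounded nonnegative supermartingale. Put $g(u)=\mathbb E[e^{-\rho T_u}h(X_{T_u})]$ and $G(u)=\int_0^ug$. By Lemma 3.2 and Itô's formula, $g\le h(x)$ and
$$\beta k\theta\,\mathbb E\int_{T_u}^{T_z}e^{-\rho t}dt\le g(u)-g(z),\qquad0\le z\le u\le r_0.\tag{3.3}$$
In particular, $g$ is nondecreasing.

*Step 2 (a differential inequality).* By (2.3), a player who quits at $T_u$ earns a nonnegative surplus from then on, whatever the rival does. Adding the two equilibrium inequalities gives
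$$\mathbb E\int_{[T_u,\infty)}e^{-\rho t}(x^*-X_t)\,dS_t\le\beta k\theta\,\mathbb E\int_{T_u}^\infty e^{-\rho t}R_t\,dt .$$
We have $R_{T_u-}\ge u$, and all installation takes place at prices at most $x^*$. The left side is therefore at least
$$\int_0^u\mathbb E\big[e^{-\rho T_z}(x^*-X_{T_z})\big]\,dz\ge G(u)/\gamma.$$
For $t\ge T_u$ we have $R_t=\int_0^u\mathbf 1_{\{t<T_z\}}dz$. By (3.3), the right side is at most $ug(u)-G(u)$. Consequently
$$(1+1/\gamma)\,G(u)\le u\,G'(u)\quad\text{for a.e. }u .$$

Thus $G(u)u^{-1-1/\gamma}$ is nondecreasing, and $G(u)\le r_0h(x)(u/r_0)^{1+1/\gamma}$. For $2u\le r_0$, part (ii) follows from $g(u)\le G(2u)/u$. For larger $u$ it follows from $g\le h(x)$. Letting $u\downarrow0$ gives $g(0)=0$, so $X_{T_0}=x^*$. With Lemma 3.2, this proves (i).

*Step 3 (the pathwise bound).* Let $u_n=2^{-n}r_0$ and $\varepsilon>0$. By the maximal inequality for supermartingales and (ii),
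$$\mathbb P\Big(\sup_{T_{u_n}\le t\le\tau^*}e^{-\rho t}h(X_t)>\varepsilon\,u_{n+1}^{1/\gamma}\zeta(u_n)\Big)\le\frac{C}{\varepsilon\,\zeta(u_n)} .$$
The right side is summable. By Borel–Cantelli, for all large $n$ we have $e^{-\rho t}h(X_t)\le\varepsilon R_t^{1/\gamma}\zeta(R_t)$ whenever $R_t\in(u_{n+1},u_n]$. Since $h(z)\sim\gamma(x^*-z)$ at $x^*$, this proves (3.1) on $\{R_{\tau^*-}=0\}$. On the complementary event, (3.1) is immediate. ∎

**Remark 3.3.** The same proof applies to any number $n\ge2$ of producers, with $n$ in place of $2$ in (3.2). The exponent does not depend on $n$.

## 4 Trigger equilibria

### 4.1 A lower bound under limited retaliation

Consider a trigger equilibrium with outcome $a(M)$, and let $r=\theta-a_1-a_2$. By Lemma 2.4 and Theorem 3.1, $r>0$ on $[x,x^*)$ and $r(x^*)=0$. Let $\pi_i=a_i(x^*)/\theta$ be the final market shares.

**Definition 4.1 (Retaliation rate).** The equilibrium has *retaliation rate at most $K$*, where $1\le K<\infty$, if for $\{i,j\}=\{1,2\}$
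$$\phi_j\big(m,a_i(m')\big)\le a_j(m)+K\big(a_i(m)-a_i(m')\big),\qquad x\le m'\le m.$$

This holds, in particular, if both triggers are $K$-Lipschitz in the rival's capacity.

**Heuristics.** Near saturation, (2.5) says that Player $i$ earns about $\gamma\pi_ir$ per unit rise of $M$. A player who falls $d$ units behind saves about $d$ per unit rise, while retaliation destroys at most $\min\{r,(K-1)d\}$ of unused capacity. Equilibrium requires the accumulated loss of rent to exceed the saving.

For $L>1/\gamma$ set
$$q=\frac L{1+L},\qquad\lambda=1-\frac1{\gamma L},\qquad\alpha(L)=\frac{\log q}{\log\lambda}.\tag{4.1}$$
As $L$ grows, $-L\log q$ increases to $1$ and $-L\log\lambda$ decreases to $1/\gamma$. Hence $\alpha$ increases strictly from $0$ to $\alpha(\infty):=\gamma$.

**Theorem 4.2.** *Suppose that a trigger equilibrium has retaliation rate at most $K$, and let $L=(K-1)\max\{\pi_1,\pi_2\}$. Then $\gamma L\ge1$. If $\gamma L>1$, there is $c_0>0$ such that*
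$$r(m)\ge c_0\,(x^*-m)^{\alpha(L)},\qquad x\le m\le x^*.\tag{4.2}$$
*If $\gamma L=1$, such a bound holds with any positive exponent in place of $\alpha(L)$.*

*Proof.* For $0\le u<r(x)$ define
$$\eta(u)=x^*-\min\{m:r(m)\le u\},\qquad H(u)=\int_0^u\eta=\int_x^{x^*}(u-r(m))^+dm .$$
Then $\eta(0+)=0$, and $H(u)>0$ for $u>0$. With $q=L/(1+L)$, the identity $\min\{r,L(u-r)\}=L(u-r)-(1+L)(qu-r)^+$ gives
$$\int_{x^*-\eta(u)}^{x^*}\min\{r,L(u-r)\}\,dm=L\,H(u)-(1+L)H(qu).\tag{4.3}$$

*Step 1 (the quitting deviation).* Fix a small $u>0$, and put $m_1=x^*-\eta(u)$ and $\varepsilon=\varepsilon(u)=u+\eta(u)$. All integrals in this step are over $[m_1,x^*]$. Let $d_i=a_i-a_i(m_1)$, so that $d_1+d_2=u-r$ and $\int(d_1+d_2)=H(u)$.

Suppose that Player $i$ quits at $\tau_{m_1}$. From then on the rival holds $a_j(m_1)\vee\phi_j(M_t,a_i(m_1))$. Denote by $\tilde r$ and $\tilde p$ the corresponding functions in (2.5). Since $0\le\tilde r\le u$, Definition 4.1 gives
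$$-(u-r)\le r-\tilde r\le\min\{r,(K-1)d_i\}.$$
In particular, $|r-\tilde r|\le K(u-r)$.

On $[m_1,x^*]$ it follows that $p,\tilde p=1+O(\varepsilon)$ and $p-\tilde p=O(H(u))$. In the relevant range we also have $f=O(\varepsilon)$, $\partial_\xi f=O(\varepsilon)$ and $\partial_rf=\gamma\pi_i+O(\varepsilon)$. Therefore
$$f(m,a_i,r)-f(m,a_i(m_1),\tilde r)=\gamma\pi_i(r-\tilde r)+O(\varepsilon)(u-r).$$
Finally, $\int(x^*-m)\,da_i=\int d_i\,dm$, and the quitter's surplus after $\tau^*$ is nonnegative. Comparing the two values of (2.5), the equilibrium inequality yields
$$\int d_i\,dm\le\gamma\pi_i\int\min\{r,(K-1)d_i\}\,dm+C\varepsilon H(u).\tag{4.4}$$

*Step 2 (a recursion across scales).* Since $\pi_1+\pi_2=1$,
$$\sum_i\pi_i\min\{r,(K-1)d_i\}\le\min\{r,L(u-r)\}.$$
Adding (4.4) for $i=1,2$ and using (4.3), we find
$$\gamma(1+L)\,H(qu)\le\big(\gamma L-1+C\varepsilon(u)\big)H(u).\tag{4.5}$$
Dividing by $H(u)$ and letting $u\downarrow0$ shows that $\gamma L\ge1$. We can then write (4.5) as
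$$H(qu)\le q\big(\lambda+C\varepsilon(u)\big)H(u),\qquad \lambda=1-1/(\gamma L)\in[0,1).$$

For any $\lambda'\in(\lambda,1)$, iteration from a small $u$ gives $H(q^nu)\le C(q\lambda')^n$. Since $\eta(u)\le H(2u)/u$, we obtain $\eta(q^nu)\le C\lambda'^{\,n}$. Note that $x^*-m\le\eta(r(m))$. When $\lambda=0$, taking $\lambda'$ small therefore proves the last assertion.

When $\lambda>0$, the same estimate shows that $\sum_n\varepsilon(q^nu)<\infty$. A second iteration gives $H(q^nu)\le C(q\lambda)^n$. As $\lambda=q^{1/\alpha(L)}$, this means that $\eta(u)\le Cu^{1/\alpha(L)}$ for small $u$, which proves (4.2). ∎

### 4.2 Construction of extremal equilibria

**Theorem 4.3 (Sharpness).** *Let $1+2/\gamma<K\le\infty$, $L=(K-1)/2$ and $\alpha=\alpha(L)$. There is $\bar r>0$ such that, whenever $x<x^*$, $y_1=y_2$ and $0<r_0\le\bar r$, there is a symmetric trigger equilibrium with*
$$Y^1_t=Y^2_t=\frac{\theta-r(M_t)}2,\qquad\lim_{m\uparrow x^*}\frac{r(m)}{(x^*-m)^\alpha}\in(0,\infty).$$
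*If $K<\infty$, the trigger is $K$-Lipschitz in the rival's capacity. If in addition $\alpha\ge1$, it is globally Lipschitz in both variables.*

*Proof. Step 1 (the strategies).* Fix $0<\nu<\min\{1,1/\alpha\}$ and let
$$\eta(u)=\delta\big(u^{1/\alpha}+u^{1/\alpha+\nu}\big),\qquad H(u)=\int_0^u\eta,\qquad\varepsilon(u)=u+\eta(u).$$
Here $\delta\in(0,1]$ is chosen so that $m_0:=x^*-\eta(r_0)\ge x$. Note that $\varepsilon(u)=o(u^\nu)$ uniformly in $\delta$. The second term of $\eta$ will absorb the error terms. Constants below do not depend on $\delta$ or $r_0$, and $\bar r$ is reduced whenever necessary.

Set $r(m)=\eta^{-1}(x^*-m)$ on $[m_0,x^*]$, extended by $r_0$ on the left and by $0$ on the right. Let $a=(\theta-r)/2$. Put $K(m)=K$ if $K<\infty$, and $K(m)=1+1/r(m)$ otherwise. Both players use
$$\phi(m,\xi)=\begin{cases}\min\big\{\theta-\xi,\ a(m)+K(m)(a(m)-\xi)^+\big\},&m<x^*,\\ \theta-\xi,&m\ge x^*.\end{cases}$$
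This function has the required monotonicity. It is continuous at $m=x^*$ because $\theta-\xi-r(m)\le\phi\le\theta-\xi$. The Lipschitz assertions follow from the formula, since $\eta'$ is bounded away from zero when $\alpha\ge1$.

From now on we replace $M_t$ by $m_0\vee M_t$, which does not change $a(M_t)$. Take any control in which Player 2 follows $\phi$, and write $T=T_0$. Then $T\le\tau^*$. As in Lemma 2.4, $Y^2$ is continuous and increases only when $X=M$. It has no jump at time zero.

For $t<T$ we have $\phi(M_t,Y^1_t)\le Y^2_t<\theta-Y^1_t$. With $\Delta_t=Y^1_t-a(M_t)$ and $B_t=r(M_t)-R_t$, this gives
$$Y^2_t\ge a(M_t)+K(M_t)\Delta_t^-,\qquad \Delta_t^++(K(M_t)-1)\Delta_t^-\le B_t\le r(M_t).\tag{4.6}$$

If both players follow $\phi$, then both hold at least $a(M_t)$ before $T$. The retaliation terms vanish, so both hold at most $a(M_t)$ on $[0,T]$. Hence $Y^1=Y^2=a(M)$. Conversely, this control follows both strategies. By Lemma 2.3 the pair is admissible.

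*Step 2 (the surplus along the outcome).* For $m\in[m_0,x^*]$, let $v(m)$ be the value (2.5) for this outcome. On $[m_0,x^*)$ it satisfies
$$v'=\ell(m,r)\,v-f(m,a,r)+(x^*-m)\,a'.\tag{4.7}$$
With $u=r(m)$, formula (2.5) also gives
$$\begin{aligned}2v(m)&=\gamma\int_m^{x^*}r-\int_m^{x^*}(u-r)+O\big(\varepsilon(u)\,u\,\eta(u)\big)\\&=\gamma u\,\eta(u)-(1+\gamma)H(u)+O\big(\varepsilon(u)\,u\,\eta(u)\big).\end{aligned}\tag{4.8}$$
A term $u^b$ of $\eta$ contributes $\big(\gamma-\frac{1+\gamma}{1+b}\big)u^{1+b}$ to the last line. This is zero for $b=1/\gamma$ and positive for $b>1/\gamma$. Since $\alpha\le\gamma$, there is $c_1>0$ such that, for small $\bar r$,
$$v(m)\ge c_1\,r(m)^{1+\nu}(x^*-m).\tag{4.9}$$

*Step 3 (a verification function).* For a price $z\le m$ and capacities $\xi=(\xi_1,\xi_2)$, write $s=\xi_1+\xi_2$ and $R=\theta-s$. Define
$$\chi=\frac{\psi(z+\beta s)}{\psi(m+\beta s)},\qquad w=v(m)+(x^*-m)(\xi_1-a(m)),\qquad\Psi=\kappa\xi_1R\,(1-\chi)+w\chi .$$
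Then $(\mathcal L^s-\rho)\Psi=-\beta k\xi_1R$. On $\{z=m\}$ we have $\partial_{\xi_2}\Psi=0$ and $\partial_{\xi_1}\Psi=x^*-m$.

Fix a deviation of Player 1. By (4.6), we have $R\le r(m)$ and $|\xi_1-a(m)|\le Cr(m)$ at all states visited up to $T$, including those crossed during jumps. We abbreviate $\varepsilon=\varepsilon(r(m))$. Observe that
$$|\partial_s\chi|=\beta\chi\,|\ell(z,R)-\ell(m,R)|\le C\min\{1,m-z\}\le C'(1-\chi).$$
Since $\xi_1=\theta/2+O(\varepsilon)$ and $w-\kappa\xi_1R=O(\varepsilon)$, it follows for small $\bar r$ that
$$\partial_{\xi_1}\Psi=\kappa(R-\xi_1)(1-\chi)+(x^*-m)\chi+(w-\kappa\xi_1R)\,\partial_s\chi\le x^*-z.\tag{4.10}$$

On $\{z=m\}$ we have $\partial_m\chi=-\ell(m,R)$. There, (4.7) and the bound $|\Delta|\le CB$ give
$$\begin{aligned}\partial_m\Psi&=f(m,\xi_1,R)-f(m,a,r)+\big(\ell(m,r)-\ell(m,R)\big)v-\big(1+(x^*-m)\ell(m,R)\big)\Delta\\&=-\big(\gamma/2+O(\varepsilon)\big)B-\Delta .\end{aligned}$$
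By (4.6), this is nonpositive when $\bar r$ is small. If $K<\infty$, we have more precisely
$$\partial_m\Psi\le-(\gamma L-1-C\varepsilon)\,\Delta^-\le0.\tag{4.11}$$

Apply Itô's formula to $e^{-\rho t}\Psi(X_t,M_t,Y_t)$ up to $T\wedge\tau_m\wedge n$, and let $n\to\infty$ and $m\uparrow x^*$. The limit is justified because $\Psi$ is bounded and continuous, $\partial_z\Psi$ is bounded, and $\partial_m\Psi\le0$ on the support of $dM$. If $T=\tau^*$, there is no jump at $T$, since $R\le r(M)$.

At time $T$ we have $\Psi=w_T\chi\ge-w_T^-$. Using (4.10) and $e^{-\rho t}\ge e^{-\rho T}$, we obtain
$$J_1\le\Psi(x,m_0,y)+\mathbb E\big[e^{-\rho T}(w_T^--A)\big],\qquad A:=-\int_0^T\partial_m\Psi\,dM_t\ge0.\tag{4.12}$$
Along the outcome all these inequalities are equalities and $A=w_T=0$. The outcome therefore yields $\Psi(x,m_0,y)$. It remains to prove that $w_T+A\ge0$ on every path.

*Step 4 (the terminal inequality).* Put $m_2=M_T$. If $\Delta_T\ge0$, then $w_T\ge v(m_2)\ge0$. Suppose that $\Delta_T<0$.

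If $K=\infty$, then (4.6) gives $\Delta_T^-\le\Delta_{T-}^-\le r(m_2)^2$. Since $\nu<1$, (4.9) gives $w_T\ge0$.

If $K<\infty$, write $Y^1_T=a(m_1)$ with $m_0\le m_1<m_2$, and let $u=r(m_1)$. Irreversibility gives $2\Delta_t^-\ge(u-r(M_t))^+$ for $t\le T$. By (4.8), (4.11) and (4.3),
$$\begin{aligned}2(w_T+A)+C\varepsilon(u)\,u\,\eta(u)&\ge\gamma\int_{m_2}^{x^*}r-\int_{m_2}^{x^*}(u-r)+(\gamma L-1)\int_{m_1}^{m_2}(u-r)\\&\ge\gamma\int_{m_1}^{x^*}\min\{r,L(u-r)\}-H(u)\\&=\gamma L\big(\lambda H(u)-H(qu)/q\big).\end{aligned}$$
Because $q^{1/\alpha}=\lambda$, the first term of $\eta$ contributes nothing to the last expression. The second contributes
$$\frac{\gamma L\lambda(1-q^\nu)}{1+1/\alpha+\nu}\,\delta\,u^{1+1/\alpha+\nu}\ge c_2\,u^{1+\nu}\eta(u),\qquad c_2>0.$$
Since $\varepsilon(u)=o(u^\nu)$, we conclude that $w_T+A\ge0$ for small $\bar r$.

By (4.12), Player 1 has no profitable deviation. By symmetry, neither has Player 2. ∎

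### 4.3 On the regularity of equilibria

We first show that the integral test in Theorem 3.1 is exact.

**Corollary 4.4.** *Let $\zeta$ be positive and nonincreasing, with $\int_0^\theta\frac{du}{u\,\zeta(u)}=\infty$. In the equilibrium constructed in Theorem 4.3 for $K=\infty$, the ratio in (3.1) almost surely has upper limit $+\infty$.*

*Proof.* Fix $\Lambda>0$, and let $u_n=2^{-n}r_0$ and $z_n=\Lambda u_n^{1/\gamma}\zeta(u_{n+1})$ for $n\ge1$. Let $E_n$ be the event that $x^*-X_t\ge z_n$ for some $t\in[T_{u_n},T_{u_{n+1}})$. On $E_n$ the ratio reaches $\Lambda$.

During this interval, $x^*-X$ starts at $\eta(u_n)$ and runs until it hits $\eta(u_{n+1})$. The distance between these levels is comparable to $u_n^{1/\gamma}$. The drift is bounded while $0\le x^*-X\le1$. Hence, if $z_n\le1$, the gambler's ruin estimate gives
$$\mathbb P(E_n\mid\mathcal F_{T_{u_n}})\ge c_3\min\{1,1/\zeta(u_{n+1})\},$$
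with $c_3>0$ independent of $n$.

The series $\sum_n1/\zeta(u_{n+1})$ diverges, and the indices with $z_n>1$ contribute at most $\Lambda\sum_nu_n^{1/\gamma}<\infty$ to it. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_n$ occur. ∎

**Corollary 4.5.** *A trigger equilibrium with both triggers Lipschitz in $(z,\xi)$ exists, from some state with $x<x^*$ and $y_1+y_2<\theta$, if and only if $\gamma>1$.*

*Proof.* Such an equilibrium has a finite retaliation rate. For $m\le m'$ it satisfies
$$a_j(m')\le a_j(m)\vee\phi_j(m',a_i(m))\le a_j(m)+C(m'-m).$$
Hence $r(m)\le2C(x^*-m)$, and Theorem 4.2 forces $\gamma L>1$ and $1\le\alpha(L)<\gamma$.

Conversely, let $\gamma>1$ and $K=(\gamma+1)/(\gamma-1)$. Then $K>1+2/\gamma$ and $q=\lambda$ in (4.1), so Theorem 4.3 applies with $\alpha=1$. ∎

We finally return to [9]. With a continuous boundary $F$, strictly increasing in each capacity, that paper associates the trigger $\phi_1=\phi_2=\mathbf F^{-1}$. Let $F^{-1}$ be the inverse of $\xi\mapsto F(\xi,\xi)$, extended by $0$ and $\theta/2$ outside its range. By the definition of $\mathbf F^{-1}$ and the monotonicity of $F$,
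$$\mathbf F^{-1}(z,\xi)\le F^{-1}(z),\qquad\text{with equality if }\xi\le F^{-1}(z).\tag{4.13}$$

**Corollary 4.6.** *For every such $F$ and all parameter values, these strategies are not a Nash equilibrium from any state with $x<x^*$ and $y_1=y_2<\theta/2$.*

*Proof.* If they were, (4.13) and Lemma 2.3 would identify the outcome as $a_1=a_2=y_1\vee F^{-1}$. By (4.13) again, the retaliation rate would be at most $1$. This gives $L=0$, contradicting Theorem 4.2. ∎

Theorem 4.17 of [9] states that these strategies form a Nash equilibrium from every initial state whenever $F$ comes from an equilibrium solution of their HJB system with Lipschitz inverse boundaries. Combined with Corollary 4.6, it implies that no such solution exists.

**Remark 4.7.** Two cases of Theorem 4.2 remain unsettled. We do not know whether a trigger equilibrium exists when $\gamma L=1$, and we have proved that $\alpha(L)$ is optimal only for equal final shares.
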